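# Tracking Hidden Markov Models by Simulation: Optimal Regret on Every Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed share can compete with learning experts that are restarted on each segment of the data. Koolen and Van Erven showed how to do this by a single run of the forward algorithm when the experts are hidden Markov models. But the forward algorithm is slow for large state spaces and unavailable for most continuous ones. Its usual replacement, the particle filter, can have linear regret with any number of particles.

We show that the probability mass which fixed share reserves for switching also pays for the error of simulation. Suppose that restarting an expert costs at most $\log M$, and let $\alpha$ be the switching rate. Then $M/\alpha$ particles attain the loss bound of the exact algorithm in expectation, on every data sequence and with no additional term. The state space is arbitrary and no mixing is assumed. We also determine the minimax price of simulation. With $N$ simulated transitions per round, the optimal regret per round is of order $M/N$. Against an adaptive adversary with $k$ base experts it is of order $\sqrt{M\log k/N}$. For experts whose restart costs $\gamma\log\ell+O(1)$ on $\ell$ outcomes, such as parametric learners, it is $N^{-1/(1+\gamma)}$ up to logarithmic factors. One algorithm attains all three rates.

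## 1 Introduction

In *prediction with expert advice* we forecast outcomes $x_1,x_2,\ldots$ one by one, with the help of forecasts made by others. We measure performance by logarithmic loss. The aim is a small *regret*, that is, a small excess of our cumulative loss over that of a reference scheme chosen in hindsight. The guarantee should hold for every data sequence, and the work per round should not grow with time.

### 1.1 Tracking Learning Experts

The fixed-share algorithm of Herbster and Warmuth (1998) competes with a reference scheme that cuts the data into segments and uses one expert on each. Koolen and Van Erven (2010) studied the case in which the experts learn, and each learns only from its own segment. They distinguished two kinds of restart. Under *freezing* the expert begins as if at time one. Under *sleeping* it knows the time, but has seen none of the earlier outcomes.

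The obvious algorithm starts a new copy of each expert in every round. Copies can be pruned at some cost in regret (Hazan and Seshadhri, 2009; György, Linder and Lugosi, 2012). Koolen and Van Erven showed that for *expert hidden Markov models* (EHMMs; Koolen and De Rooij, 2008) the copies can be merged exactly, so that one run of the forward algorithm suffices.

### 1.2 Experts That Can Only Be Simulated

All these methods assume that we can afford to run one copy of the expert. For a hidden Markov model this is a strong assumption. With $n$ states the forward algorithm takes up to $n^2$ operations per round. The drifting-mean expert, the running example of Koolen and Van Erven, has $t$ reachable states at time $t$, so even one copy takes quadratic total time. For nonlinear models with continuous states there is usually no exact algorithm.

It is often easy, however, to *simulate* a transition. We therefore ask: how many simulated transitions per round are needed to attain the fixed-share bound on every sequence?

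The standard tool is the bootstrap particle filter (Gordon, Salmond and Smith, 1993). It represents the posterior by $N$ states, resamples them according to how well they predicted, and simulates their successors. It does not answer the question.

**Example: The Lost Expert.** Take the Bayesian mixture of two base experts with a uniform prior. This is an EHMM whose state never changes. In round one, let the second expert assign the outcome $N^{-3}$ times the probability that the first assigns. With probability at least $1-2^{-N}-1/N$, no particle for the second expert survives. In all later rounds, let the second expert be better by a factor of three. The exact mixture recovers within $O(\log N)$ rounds, whereas the particle filter loses $\log 3$ per round forever.

### 1.3 Particle Filters

There is a large literature on particle approximations whose error is uniform in time. Del Moral and Guionnet (2001) assume that the transition kernel is bounded above and below by multiples of a fixed measure. This has been relaxed to drift and local mixing conditions combined with conditions on the observations (Whiteley, 2013; Douc, Moulines and Olsson, 2014). See also Crisan, López-Yela and Míguez (2020) and Del Moral and Gerber (2026). Van Handel (2009) proves consistency in time average, without a rate, for ergodic signals and data drawn from the model. These works approximate the posterior of the hidden state, and they rely on some form of forgetting.

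The work of Even-Dar, Kakade and Mansour (2007) is closer in spirit. They blend an approximate posterior on a finite state space with the uniform distribution, and control its average error on stochastic data. Sharan et al. (2018) show that prediction from a short window needs no mixing. Chaudhuri, Freund and Hsu (2010) pose tracking as a worst-case online learning problem. Their exact algorithm is quadratic in the number of states, and they point out that its particle approximation does not inherit the guarantee.

Adding fresh particles in every round is a familiar remedy in robotics (Thrun et al., 2001), related to defensive importance sampling (Hesterberg, 1995). Our algorithm is of this kind. Our contribution is its worst-case guarantee and the proof that this guarantee is optimal.

### 1.4 Fixed Share by Simulation

**The Restart Factor.** We say that an expert has *restart factor* $M(\ell)$ if, on segments of length at most $\ell$, a fresh copy loses at most $\log M(\ell)$ more than a copy started in the best hidden state. This is a regret bound for the expert itself, and it does not require the expert to forget. For example, $M(\ell)\le n$ for any model with $n$ states that is restarted from the uniform distribution.

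**Main Result: The Price of Simulation.** If $M(\ell)\le M$ for all $\ell$, then fixed share with $N\ge M/\alpha$ particles satisfies the loss bound of Koolen and Van Erven in expectation, with exponentially small tails (Theorem 1). The table gives the optimal regret per round with $N$ simulated transitions per round, for large $N$. Each switch of the reference scheme costs a further $O(\log N)$.

| Restart factor | Data | Regret per round | Upper bound | Lower bound |
|---|---|---|---|---|
| $M$ | fixed in advance | $\Theta(M/N)$ | Theorem 1 | Theorem 4(a) |
| $M$, with $k\ge M$ base experts | adaptive | $\Theta\big(\sqrt{M\log k/N}\big)$ | Theorem 2 | Theorem 4(b) |
| $O(\ell^\gamma)$ | fixed in advance | $\tilde\Theta\big(N^{-1/(1+\gamma)}\big)$ | Corollary 1 | Theorem 5 |

Here $M\ge2$, and $\tilde\Theta$ hides powers of $\log N$. The lower bounds hold for every algorithm that accesses the transitions by simulation, whatever its computing power. To our knowledge, these are the first time-uniform regret bounds for a particle filter that hold on all data sequences without mixing assumptions.

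Two special cases show the scope. Any dense $n$-state model can be tracked in time $O(n/\alpha)$ per round instead of $n^2$. Regular state-space models with an unknown static parameter can be tracked at constant cost per round, although plain resampling eventually eliminates all but one value of the parameter.

**Why It Works.** The usual proof for fixed share discards the restart mass $\alpha$ in every round in which the reference scheme does not switch. We keep it. Whatever the future data, this mass is worth at least as much as one particle in the best possible state. One such particle is enough to control the expected *reciprocal* of a Monte Carlo average, and log loss depends on this reciprocal.

### 1.5 Overview

Section 2 fixes notation. Section 3 defines simulable experts and their restart factors. Section 4 presents the algorithm and its loss bounds, and Section 5 proves the lower bounds.

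## 2 Preliminaries: Prediction With Expert Advice

In round $t=1,\ldots,T$, each base expert $e$ announces a probability mass or density function $p_t^e$. We announce our own, and then $x_t$ is revealed. If $p_t$ is the value that our prediction assigns to $x_t$, our cumulative loss is
$$\operatorname{Loss}=-\log\prod_{t=1}^T p_t .$$
Logarithms are natural. For a measure $\lambda$ and a function $h$ we write $\lambda(h)=\int h\,d\lambda$.

**Adversaries.** By *data* we mean the advice and the outcomes together. The data are *oblivious* if they are arbitrary but fixed in advance. An *adaptive* adversary sees everything that has happened, including our random choices, and it sees our prediction before choosing the outcome.

**Segments.** We write $i{:}j=\{i,\ldots,j\}$. A segmentation $\mathbb C$ is a partition of $1{:}T$ into segments. For a switching rate $\alpha\in(0,1)$, its switching cost is
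$$\operatorname{Sw}(\mathbb C)=(|\mathbb C|-1)\log\frac1\alpha+(T-|\mathbb C|)\log\frac1{1-\alpha}.$$
This is the term $(T-1)\mathrm H(\alpha^*,\alpha)$ of Koolen and Van Erven. We often use that $\log\frac1{1-\alpha}\le2\alpha$ for $\alpha\le\frac12$.

## 3 Simulable Experts

A *simulable expert* has a measurable state space with a distinguished *restart state* $\circ$. In round $t$, state $q$ issues a prediction $g_t(q,\cdot)$. After outcome $x$ it moves to a state drawn from $K_t(q,x,\cdot)$. Both $g_t$ and $K_t$ may depend on the data seen so far. We can evaluate $g_t$ and sample from $K_t$. One such sample is a *call*. We assume throughout that $g_t(\circ,x_t)>0$.

For given data, define
$$G_t(q,dq')=g_t(q,x_t)\,K_t(q,x_t,dq'),\qquad H_{s:t}=G_sG_{s+1}\cdots G_t\,1,$$
with $H_{t+1:t}=1$. Thus $H_{s:t}(q)$ is the probability that the expert assigns to $x_s,\ldots,x_t$ if it is in state $q$ at time $s$. The reference scheme restarts the expert on every segment, so its loss is
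$$\operatorname{Ref}(\mathbb C)=\sum_{\mathcal C\in\mathbb C}-\log H_{\mathcal C}(\circ).$$

**Definition 1 (Restart factor).** On given data, $M(\ell)$ is the least number in $[1,\infty]$ such that
$$H_{s:t}(q)\le M(\ell)\,H_{s:t}(\circ)$$
for all states $q$ and all segments $s{:}t$ of length at most $\ell$.

**Example 3.1 (Freezing and sleeping).** In an EHMM, state $q$ predicts with a fixed mixture of base experts and moves according to a kernel $P$. Let $\nu$ be the initial distribution. Put $\nu_t=\nu$ for freezing and $\nu_t=\nu P^{t-1}$ for sleeping. Add a state $\circ$ that behaves like a draw from $\nu_t$, meaning that $G_t(\circ,\cdot)=\nu_tG_t$. Then $H_{s:t}(\circ)=\nu_s(H_{s:t})$, and $\operatorname{Ref}$ is the freezing or sleeping reference loss.

Several EHMMs $\mathfrak h$ are combined into their Bayesian mixture with prior $w$. For any assignment of experts $\mathfrak h_{\mathcal C}$ to segments, $\operatorname{Ref}(\mathbb C)$ is then at most the total loss of these restarted experts plus $\sum_{\mathcal C}-\log w(\mathfrak h_{\mathcal C})$. So the inequality
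$$\operatorname{Loss}\le\operatorname{Ref}(\mathbb C)+\operatorname{Sw}(\mathbb C)\tag{1}$$
gives the bound in Theorem 2 of Koolen and Van Erven. The restart factor of the mixture is at most $\max_{\mathfrak h}M_{\mathfrak h}(\ell)/w(\mathfrak h)$. ∎

**Example 3.2 (Finitely many states).** With $n$ states and uniform $\nu_t$ we have $M(\ell)\le n$ on all data, whatever the transitions. Any other restart distribution is better by at most $\log n$ per segment. ∎

**Example 3.3 (Bounded densities).** Suppose that $g_t(q,\cdot)\le M_1r$ and $K_t(q,x,\cdot)\le M_2\nu$ for a probability density $r$ and a distribution $\nu$. Let $\circ$ predict $r$ and move to a draw from $\nu$. Then $G_t(q,\cdot)\le M_1M_2\,G_t(\circ,\cdot)$, so $M(\ell)\le M_1M_2$. No lower bound on the transitions is needed, and the chain may be reducible or periodic. ∎

**Example 3.4 (Learning a parameter).** Let the kernels $G_t^\theta$, $\theta\in[0,1]^d$, all satisfy Example 3.3 with the same $r,\nu,M_1,M_2$. Suppose that $G^\theta_t\le e^{\kappa\|\theta-\theta'\|_\infty}G_t^{\theta'}$ for some $\kappa\ge1$. Make $\theta$ a static component of the state, which $\circ$ draws uniformly.

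The parameters within distance $1/(\kappa\ell)$ of $\theta$ have volume at least $(\kappa\ell)^{-d}$. On at most $\ell$ outcomes, their likelihoods are within a factor $e$ of that of $\theta$. Hence $M(\ell)\le eM_1M_2(\kappa\ell)^d$. ∎

## 4 Fixed Share for Simulable Experts

### 4.1 Prediction Algorithm

> **Algorithm 1: Simulated fixed share, with switching rate $\alpha$ and $N$ particles**
>
> Start with the point mass $\lambda_1=\delta_\circ$. For $t=1,2,\ldots$:
>
> 1. Predict with $\sum_q\lambda_t(q)\,g_t(q,\cdot)$.
> 2. Observe $x_t$, which receives probability $p_t=\lambda_t(G_t1)$.
> 3. Draw $\xi_1,\ldots,\xi_N$ independently from $\eta_{t+1}=\lambda_tG_t/p_t$. For each draw, select $q$ with probability $\lambda_t(q)g_t(q,x_t)/p_t$ and call $K_t(q,x_t,\cdot)$.
> 4. Set $\displaystyle\lambda_{t+1}=\alpha\,\delta_\circ+\frac{1-\alpha}N\sum_{n=1}^N\delta_{\xi_n}$.

A round takes $N$ calls, $N+1$ evaluations of $g_t$ and, using alias tables (Vose, 1991), $O(N)$ further operations. In Example 3.2 we can prepare alias tables for the rows of a fixed transition matrix in time $O(n^2)$. Given the probabilities that the $n$ states assign to $x_t$, a round then takes time $O(N+n)$.

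### 4.2 Main Result: Loss Bound

**Theorem 1.** *Fix oblivious data and $\beta\ge1$. Suppose that $M(\ell)\le M$ and $N\ge\beta M/\alpha$. Let $\mathbb C$ be a segmentation with finite reference loss whose segments have length at most $\ell$. Then*
$$Z(\mathbb C)=\operatorname{Loss}-\operatorname{Ref}(\mathbb C)-\operatorname{Sw}(\mathbb C)$$
*satisfies $\mathbb E\,e^{\beta Z(\mathbb C)}\le1$. In particular,*
$$\mathbb E\operatorname{Loss}\le\underbrace{\operatorname{Ref}(\mathbb C)}_{\text{reference scheme}}+\underbrace{\operatorname{Sw}(\mathbb C)}_{\text{switching}},$$
*and $Z(\mathbb C)\le\beta^{-1}\log(1/\delta)$ with probability at least $1-\delta$.*

For a bounded restart factor we take $\ell=T$ and $\beta=1$, and recover (1) in expectation for every segmentation.

The proof uses two lemmas. For $\beta=1$ and Bernoulli variables, the first is the classical inequality behind the risk bound for Laplace's add-one estimator.

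**Lemma 1.** *Let $S$ be a sum of independent $[0,1]$-valued random variables, and let $\mu=\mathbb ES$. For every $\beta\ge1$,*
$$\mathbb E\Big(\frac{\mu}{\beta+S}\Big)^\beta\le1 .$$

*Proof.* Assume $\mu>0$. For $u>0$ put $v=1-e^{-u}$. By convexity, $e^{-uy}\le1-vy$ on $[0,1]$, so $\mathbb Ee^{-uS}\le e^{-\mu v}$. Since $ue^{-u}\le v$ and $dv=e^{-u}du$,
$$\mathbb E(\beta+S)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty(ue^{-u})^{\beta-1}\,\mathbb E\big[e^{-uS}\big]\,e^{-u}du\le\frac1{\Gamma(\beta)}\int_0^1v^{\beta-1}e^{-\mu v}dv\le\mu^{-\beta}.\qquad∎$$

**Lemma 2.** *Let $N\ge\beta M/\alpha$ and $t\ge2$. Let $h$ be a fixed function with $0\le h\le Mh(\circ)$ and $0<h(\circ)<\infty$. Define*
$$R_t(h)=\frac{(1-\alpha)\,\eta_t(h)}{\lambda_t(h)}.$$
*Given everything that precedes the draw from $\eta_t$, the expectation of $R_t(h)^\beta$ is at most one.*

*Proof.* Let $S=\sum_nh(\xi_n)/(Mh(\circ))$, and let $\mu$ be its conditional mean. Then
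$$R_t(h)=\frac{\mu}{\frac{\alpha N}{(1-\alpha)M}+S}\le\frac\mu{\beta+S},$$
and Lemma 1 applies. ∎

*Proof of Theorem 1.* We telescope along the likelihoods of the future data, as is usual for particle systems (Del Moral, 2004). Fix a segment $i{:}j\in\mathbb C$ and put $h_t=H_{t:j}$. Since $h_i(\circ)>0$, none of $h_i,\ldots,h_j$ vanishes identically. Definition 1 gives $h_t\le Mh_t(\circ)$, so $h_t(\circ)>0$.

From $h_t=G_th_{t+1}$ we get $\lambda_t(h_t)=p_t\,\eta_{t+1}(h_{t+1})$. As $h_{j+1}=1$, it follows that
$$\prod_{t=i}^jp_t=\lambda_i(h_i)\prod_{t=i+1}^j\frac{\lambda_t(h_t)}{\eta_t(h_t)}=\frac{\lambda_i(h_i)\,(1-\alpha)^{j-i}}{\prod_{t=i+1}^jR_t(h_t)}.\tag2$$
Here $\lambda_i(h_i)=H_{i:j}(\circ)$ if $i=1$, and $\lambda_i(h_i)\ge\alpha H_{i:j}(\circ)$ otherwise.

Multiplying over the segments gives $e^{Z(\mathbb C)}\le\prod_tR_t(h_t)$, where $t$ ranges over the rounds that do not start a segment. The functions $h_t$ are not random, because the data are oblivious. Applying Lemma 2 from the last round to the first yields $\mathbb Ee^{\beta Z(\mathbb C)}\le1$. The other two claims follow from the inequalities of Jensen and Markov. ∎

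For experts that learn a continuous parameter, $M(\ell)$ is unbounded. A constant number of particles still suffices, even if the reference scheme may choose its starting states in hindsight.

**Corollary 1.** *Fix oblivious data and an integer $\ell\ge2$. Let $\alpha=1/\ell$ and $N\ge\ell M(\ell)$. For every segmentation $\mathbb C$ and all states $q_{\mathcal C}$,*
$$\mathbb E\operatorname{Loss}\le\sum_{\mathcal C\in\mathbb C}-\log H_{\mathcal C}(q_{\mathcal C})+\Big(|\mathbb C|+\frac T\ell\Big)\log\big(\ell M(\ell)\big)+\frac{2T}\ell .$$

*Proof.* Refine $\mathbb C$ into a segmentation $\mathbb C'$ with at most $|\mathbb C|+T/\ell$ segments, each of length at most $\ell$. Since $H_{s:u}\le H_{s:t}\cdot\sup_qH_{t+1:u}(q)$, we have
$$\prod_{\mathcal C\in\mathbb C}H_{\mathcal C}(q_{\mathcal C})\le M(\ell)^{|\mathbb C'|}\prod_{\mathcal C\in\mathbb C'}H_{\mathcal C}(\circ).$$
Apply Theorem 1 to $\mathbb C'$, and use $\operatorname{Sw}(\mathbb C')\le|\mathbb C'|\log\ell+2T/\ell$. ∎

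So whenever $\log M(\ell)=o(\ell)$ uniformly over the data, any positive regret per round is attainable at a cost per round independent of $T$. If $M(\ell)\le A\ell^\gamma$, then for large $N$ the choice $\ell=\lfloor(N/A)^{1/(1+\gamma)}\rfloor$ gives regret
$$O\Big(|\mathbb C|\log N+T\,(A/N)^{1/(1+\gamma)}\log N\Big).$$

The restart state in Example 3.1 involves an integral over $\nu_t$. This can be simulated too. Draw a pool of $L$ independent states from $\nu$. For freezing, leave them unchanged. For sleeping, let each make one transition per round, ignoring the data. Let $\circ$ behave like a uniform draw from the pool.

**Corollary 2.** *Suppose that a freezing or sleeping EHMM has $M(T)\le M$ on given oblivious data. Use a pool of size $L\ge8M\log(T^2/\delta)$ and $N\ge2M/\alpha$ particles. For each $\mathbb C$, with probability at least $1-2\delta$,*
$$\operatorname{Loss}\le\operatorname{Ref}(\mathbb C)+\operatorname{Sw}(\mathbb C)+|\mathbb C|\log2+\log(1/\delta),$$
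*where $\operatorname{Ref}$ is the exact freezing or sleeping reference loss.*

*Proof.* At time $s$ the pool is an independent sample from $\nu_s$. Under $\nu_s$, the function $H_{s:t}/(M\nu_s(H_{s:t}))$ takes values in $[0,1]$ and has mean $1/M$. (If $H_{s:t}=0$ there is nothing to check.) By the Chernoff bound, the pool average of $H_{s:t}$ falls below $\nu_s(H_{s:t})/2$ with probability at most $e^{-L/(8M)}$.

So with probability at least $1-\delta$ this happens for no pair $s\le t$. Given such a pool, the new restart state has restart factor at most $2M$ and loses at most $\log2$ more per segment than the exact one. Now apply Theorem 1. ∎

### 4.3 Adaptive Adversaries

An adaptive adversary can steer the data towards whatever the particles happen to underrepresent. Then $h_t$ depends on the sample, and the proof of Theorem 1 fails. We repair it with a potential that accounts for all possible futures at once.

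Suppose that there are $k\ge2$ base experts and that
$$G_t=\sum_{e=1}^kp_t^e(x_t)\,A_t^e,$$
where the sub-probability kernels $A_t^e$ do not depend on the data. Every EHMM of Example 3.1 with $k$ base experts has this form. For a string of base experts $\mathbf e=(e_s,\ldots,e_t)$, put $h_{\mathbf e}=A_s^{e_s}\cdots A_t^{e_t}1$. We assume that
$$h_{\mathbf e}\le Mh_{\mathbf e}(\circ)\quad\text{for all }\mathbf e.\tag3$$
This is the inequality of Definition 1 for data on which, in each round $u$, only expert $e_u$ gives the outcome positive probability. In Example 3.2 it holds with $M=n$.

**Theorem 2.** *Assume (3), and let $\beta\ge1$ and $N\ge\beta M/\alpha$. Against every adaptive adversary,*
$$\mathbb E\max_{\mathbb C}e^{\beta Z(\mathbb C)}\le(2k)^T .$$
*In particular, $N\ge M\log(2k)/\alpha^2$ implies $\mathbb E\max_{\mathbb C}Z(\mathbb C)\le\alpha T$.*

Taking $\alpha=\sqrt{M\log(2k)/N}\le\frac12$ gives regret at most $3\alpha$ per round, plus $\log(1/\alpha)$ per switch.

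*Proof.* Fix a segment $i{:}j$. Let $a=1$ if $i=1$, and $a=\alpha$ otherwise. Define the measures
$$\pi_i=a\,\delta_\circ,\qquad\pi_{t+1}=(1-\alpha)\,\pi_tG_t/p_t,$$
and put $r_t(h)=\pi_t(h)/\lambda_t(h)$. We only use functions with $0\le h\le Mh(\circ)$. For these the denominator vanishes only if $h=0$, and we set $r_t(0)=0$. The potential is
$$\Psi_t=\sum_{\mathbf e=(e_t,\ldots,e_j)}r_t(h_{\mathbf e})^\beta .$$
Since $\pi_i\le\lambda_i$, we have $\Psi_i\le k^{j-i+1}$.

Let $\mathbf e$ be a string on $t+1{:}j$, with $h_{\mathbf e}=1$ if $t=j$. Then $G_th_{\mathbf e}=\sum_ep_t^e(x_t)\,h_{e\mathbf e}$. A ratio of sums is at most the largest ratio of its terms. So whatever the adversary does in round $t$,
$$\sum_{\mathbf e}r_t(G_th_{\mathbf e})^\beta\le\sum_{\mathbf e}\max_er_t(h_{e\mathbf e})^\beta\le\Psi_t.\tag4$$

For $t<j$ and $h_{\mathbf e}\neq0$, the definitions give $r_{t+1}(h_{\mathbf e})=r_t(G_th_{\mathbf e})\,R_{t+1}(h_{\mathbf e})$. The first factor is determined before the new particles are drawn. By Lemma 2 and (4), $\Psi_i,\ldots,\Psi_j$ is therefore a supermartingale.

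For $t=j$, inequality (4) says that $V_{i:j}^\beta\le\Psi_j$, where
$$V_{i:j}=r_j(G_j1)=\frac{a(1-\alpha)^{j-i}H_{i:j}(\circ)}{\prod_{t=i}^jp_t}.$$
Hence the expectation of $V_{i:j}^\beta$, given everything before round $i$, is at most $k^{j-i+1}$.

Since $e^{Z(\mathbb C)}=\prod_{\mathcal C\in\mathbb C}V_{\mathcal C}$, we obtain $\mathbb Ee^{\beta Z(\mathbb C)}\le k^T$ for each $\mathbb C$. Summing over the $2^{T-1}$ segmentations proves the first claim. The second follows from Jensen's inequality with $\beta=\log(2k)/\alpha$. ∎

### 4.4 Infinite Restart Factors

On an unbounded state space even $M(1)$ may be infinite. The guarantee then degrades gradually. Suppose that
$$G_t(q,dq')=W_t(q,q')\,G_t(\circ,dq')$$
for a finite density $W_t$, with $W_t(\circ,\cdot)=1$.

**Theorem 3.** *Fix oblivious data and an initial distribution $\rho$ with $0<\rho(H_{1:T})<\infty$. For every $M\ge1$ and $N\ge M/\alpha$,*
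$$\mathbb E\operatorname{Loss}\le-\log\rho(H_{1:T})+\log M+T\log\frac1{1-\alpha}+\sum_{t=1}^T\mathbb E_{\mathrm{post}}\log^+\frac{W_t(Q_t,Q_{t+1})}M .$$
*Here $\mathbb E_{\mathrm{post}}$ refers to the posterior of the hidden path, which is proportional to $\rho(dq_1)\prod_tG_t(q_t,dq_{t+1})$.*

*Proof.* Replace $W_t$ by $\min\{W_t,M\}$ to obtain kernels $G_t'\le G_t$, and put $h_t=G'_t\cdots G'_T1$. Then
$$\frac{\rho(h_1)}{\rho(H_{1:T})}=\mathbb E_{\mathrm{post}}\prod_t\min\Big\{1,\frac M{W_t}\Big\}.$$
This ratio is positive. By Jensen's inequality, its negative logarithm is at most the sum in the theorem.

By construction, $h_t\le Mh_t(\circ)$ and $h_t\le G_th_{t+1}$. So (2) holds on $1{:}T$ with "$\ge$" in place of its first equality. The proof of Theorem 1 then gives $\mathbb E\operatorname{Loss}\le-\log h_1(\circ)+T\log\frac1{1-\alpha}$. Finally, $h_1(\circ)\ge\rho(h_1)/M$. ∎

**Example 4.1 (Nonlinear models and the drifting mean).** Let the data come from the expert itself. Suppose that $Y_t=(X_t,Q_{t+1})\in\mathbb R^D$ has conditional density at most $B$ given $Q_t$ and the past. Suppose also that $\mathbb E\exp(\|Y_t-c_t\|^2/v)\le2$ for all $t$, where $c_t$ is a known function of the earlier outcomes. The dynamics are otherwise arbitrary.

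Let $\circ$ generate $Y_t$ from a Gaussian with mean $c_t$ and variance $\sigma^2=v\log N$ per coordinate. Take $M=\sqrt e\,B(2\pi\sigma^2)^{D/2}$ and $\alpha=M/N$, with $N$ large. Then
$$\mathbb E\log^+\frac{W_t}M\le\frac{\mathbb E\big(\|Y_t-c_t\|^2/v-\log N\big)^+}{2\log N}\le\frac1{N\log N},$$
where the last step uses $z^+\le e^z$. The expected regret is therefore at most $\log M+O\big(T(\log N)^{D/2}/N\big)$.

For the drifting-mean expert, take $c_t=(x_{t-1},x_{t-1})$ with $x_0=0$. For the integer state use a discrete Gaussian, whose normaliser is at most $1+\sqrt{2\pi}\,\sigma$. The same calculation gives regret $O(\log N/N)$ per round, at a cost per round that does not grow with time. ∎

## 5 Lower Bounds

In this section the learner knows a family of hidden Markov models with time-dependent transitions. It knows their states and predictions, but can learn about the transitions only through calls and outcomes. It may call the kernel of any round, from any state, at any moment, up to $NT$ times in total. Computation is free. Regret is measured against the single segment $1{:}T$, so it equals $\operatorname{Loss}+\log H_{1:T}(\circ)$.

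### 5.1 Bounded Restart Factors

**Theorem 4.** *There is an absolute constant $c>0$ for which the following holds. Let $M\ge2$ be even, let $k$ be a multiple of $M$, and let $T\ge2$. There is a family of models with $k$ base experts, all satisfying (3), such that every learner has, for some member, expected regret at least*

*(a) $cT\min\{1,M/N\}$ on some oblivious data;*

*(b) $cT\min\{1,\sqrt{M\log k/N}\}$ against some adaptive adversary.*

In particular, for small $\alpha$, every algorithm that attains (1) in expectation needs $\Omega(M/\alpha)$ calls per round.

*Proof.* **The family.** The outcomes are the pairs $(i,y)$ with $i\in1{:}k/2$ and $y=\pm1$. The base experts are the point masses on outcomes. Divide the indices $i$ into $k/M$ groups of size $M/2$. A state is a set containing one outcome from each group, and it predicts uniformly on that set. The state $\circ$ predicts uniformly on all $k$ outcomes.

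Fix $\varepsilon\in(0,\frac12]$. A member of the family is specified by signs $b_{t,i}$. The state for round $t\ge2$ is drawn without regard to the previous state: independently in each group, choose an index $i$ uniformly and then a sign $y$ with mean $\varepsilon b_{t,i}$. Condition (3) holds, because all states have the same successor law and no state gives an outcome probability above $M/k$. In round $t\ge2$ the model predicts
$$p(i,y)=(1+\varepsilon b_{t,i}y)/k .$$

We draw the $b_{t,i}$ independently and uniformly. In (a), the outcomes are drawn independently from the model's predictions. In (b), the adversary selects an outcome that maximises $p/\hat p$, where $\hat p$ is the learner's prediction. In both cases the expected regret of each round is nonnegative.

**What the learner can know.** Call round $t\ge2$ *busy* if the learner draws more than $40N$ states for round $t$ before it predicts $x_t$. At most $T/40\le0.05(T-1)$ rounds are busy.

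Let $\tilde p$ be the learner's prediction if round $t$ is not busy, and the uniform distribution otherwise. Imagine all answers to calls generated in advance. Then $\tilde p$ is a function of the first $40N$ states drawn for round $t$ and of variables independent of these states and of $(b_{t,i})_i$.

Suppose that index $i$ occurs $n_i$ times in these $40N$ states, with signs summing to $D_i$. The average of the $n_i$ is $80N/M$. Given these states, the $b_{t,i}$ are independent, and their log-odds are at most $U_i=3\varepsilon|D_i|$ in absolute value. So any guess of $b_{t,i}$ is wrong with conditional probability at least $\frac12e^{-U_i}$. Since $\mathbb E[|D_i|\mid n_i]\le\varepsilon n_i+\sqrt{n_i}$, the average $\bar U$ of the $U_i$ satisfies
$$\mathbb E\bar U\le3(u+\sqrt u),\qquad u=80\varepsilon^2N/M.\tag5$$

**Part (a).** Take $\varepsilon^2=\min\{\frac14,M/(1280N)\}$, so that $\mathbb E\bar U\le1$. A prediction guesses, for each $i$, the sign to which it gives more probability. By Jensen's inequality, the expected fraction of wrong guesses of $\tilde p$ is at least $1/(2e)>0.18$.

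Given $b$ and $\hat p$, the expected regret of the round is $\mathrm{KL}(p\|\hat p)$. By the chain rule and Pinsker's inequality, this is at least $\varepsilon^2/2$ times the fraction of wrong guesses of $\hat p$. Discarding the busy rounds leaves expected regret at least $0.13(T-1)\varepsilon^2/2$. The outcomes do not depend on the learner, so some fixed $b$ and fixed data attain this bound.

**Part (b).** Take $\varepsilon^2=\min\{\frac14,c_0M\log k/N\}$. Since $k\ge2$, inequality (5) lets us choose the absolute constant $c_0$ so that $\mathbb E\bar U\le(\log k)/30$.

Say that an outcome is *listed* if the prediction gives it probability at least $(1+\varepsilon/2)/k$. Say that an index is *decided* if exactly one of its two signs is listed.

Suppose that the regret of the round is below $\varepsilon/4$. Then $\hat p\ge(1-\varepsilon/4)p$ everywhere, so every $(i,b_{t,i})$ is listed. The nonnegative differences $\hat p-(1-\varepsilon/4)p$ sum to $\varepsilon/4$. Each listed outcome $(i,-b_{t,i})$ contributes at least $3\varepsilon/(2k)$ to this sum, so there are at most $k/6$ such outcomes. Thus at least $k/3$ indices are decided, and all of them correctly.

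We bound the probability that $\tilde p$ achieves this. With probability at least $0.9$ we have $\bar U\le(\log k)/3$. In that case at most $k/6$ indices have $U_i>\log k$. Among any $k/3$ decided indices, at least $k/6$ are then wrong with conditional probability at least $1/(2k)$ each, independently. So $\tilde p$ succeeds with probability at most $0.1+0.9e^{-1/12}<0.93$.

Discarding the busy rounds leaves expected regret at least $0.02(T-1)\varepsilon/4$, and some fixed $b$ attains it. ∎

### 5.2 Growing Restart Factors

Corollary 1 pays for the product of $\ell$ and $M(\ell)$. To show that both factors are needed, we make the learner decode a random code whose codewords it can only observe through noisy calls.

**Theorem 5.** *Fix $\gamma>0$. There is $c>0$ such that, for every sufficiently large $N$, there are arbitrarily large $T$ with the following property. For every learner there are a model with binary outcomes and oblivious data on which $M(\ell)\le4e^6\ell^\gamma$ for all $\ell$, and the expected regret is at least*
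$$\frac{c\,T}{N^{1/(1+\gamma)}\log^2N}.$$

*Proof.* **The family.** For a large even $m$ and a large constant $C=C(\gamma)$, put
$$\ell_0=\lceil m^{1/\gamma}\rceil,\qquad\varepsilon^2=\frac1{C\ell_0\log m},\qquad n=\Big\lceil\frac{4\log(100m)}{\varepsilon^2}\Big\rceil .$$
Since $m/(\varepsilon^4n)=\Theta(m^{1+1/\gamma})$, we can choose $m=\Theta(N^{\gamma/(1+\gamma)})$ such that
$$B:=20N(n+1)\le\frac m{300\,\varepsilon^4}.\tag6$$
Then $n=\Theta(N^{1/(1+\gamma)}\log^2N)$. Let $T=1+J(n+1)$ for any $J\ge1$. After round one, time is divided into $J$ blocks. Each has $n$ *evidence* rounds followed by one *label* round. It suffices to prove a constant expected regret per block.

Each block has its own codebook $b\in\{\pm1\}^{m\times n}$. A state $(i,y)$, with $i\in1{:}m$, predicts $y$ with certainty. The state $\circ$ predicts uniformly. A transition preserves $i$, except that $i$ is drawn uniformly on entering a new block or leaving $\circ$. For evidence round $t$ of the block, $y$ is drawn with mean $\varepsilon b_{i,t}$. For the label round, $y=(-1)^i$.

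Under the *basic law* of a block, $b$ and an index $I$ are independent and uniform, and the outcomes are generated by the model with index $I$.

**The restart factor.** Call a block *good* if
$$\Big|\sum_{t\in\mathcal R}\log(1+\varepsilon b_{i,t}x_t)\Big|\le3$$
for every $i$ and every run $\mathcal R$ of at most $\ell_0$ consecutive evidence rounds.

Given $I$, the signs $a_{i,t}=b_{i,t}x_t$ are independent. They have mean $\varepsilon$ if $i=I$ and mean zero otherwise. The sum above differs from $\varepsilon\sum_{\mathcal R}(a_{i,t}-\mathbb E[a_{i,t}\mid I])$ by at most $2\varepsilon^2\ell_0\le2$. By Hoeffding's inequality and a union bound, a block fails to be good with probability at most $2mn\ell_0m^{-C/2}$. This is at most $0.01$ for large $C$ and $m$.

We draw $x_1$ uniformly, and we draw the blocks independently from the basic law conditioned on being good.

Consider a segment $s{:}t$. In round $s$, any state gains at most a factor two over $\circ$. If the next round starts a block, it gains nothing more. Otherwise $(i,y)$ keeps its index, while $\circ$ averages over all $m$ indices. Hence $M(\ell)\le2m$ always, and this is at most $2\ell^\gamma$ for $\ell\ge\ell_0$.

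If the segment has length at most $\ell_0$, then the likelihoods of any two indices on its remaining evidence rounds in the current block are within a factor $e^6$. Half of the indices match the label, and later blocks contribute a common factor. So $M(\ell)\le4e^6$ for $\ell\le\ell_0$.

**The model predicts the label.** Let $\Lambda_i=\prod_{t=1}^n(1+\varepsilon a_{i,t})$. The model's loss in the label round is at most $\log\sum_i\Lambda_i/\Lambda_I$, which is at most $2\log\sum_i\sqrt{\Lambda_i/\Lambda_I}$. Under the basic law, given $I$ and for $i\ne I$,
$$\mathbb E\sqrt{\Lambda_i/\Lambda_I}=\Big(\frac{1+\sqrt{1-\varepsilon^2}}2\Big)^n\le e^{-\varepsilon^2n/4}\le\frac1{100m}.$$
By Jensen's inequality the expected loss is at most $0.02$. After conditioning on a good block, it is at most $0.021$.

**The learner does not predict the label.** We use the change of measure familiar from bandit lower bounds (Auer et al., 2002). Work first under the basic law. Consider a learner that is given all the evidence outcomes and makes at most $B$ calls for this block. These outcomes are uniform and independent of $I$ and of the $a_{i,t}$. After multiplication by $x_t$, a call at $(i,t)$ returns a sign with mean $\varepsilon a_{i,t}$.

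Let $\mathbb P_i$ be the law of the transcript given $I=i$. Let $\mathbb P_0$ be its law when all $a_{i,t}$ have mean zero. Given the transcript so far, the two laws differ only in the answers to calls with index $i$.

If the posterior mean of $a_{i,t}$ is $\tanh\theta$ under $\mathbb P_0$, then it is $\tanh(\theta+\operatorname{artanh}\varepsilon)$ under $\mathbb P_i$. These differ by at most $2\varepsilon$. So the two means of the next answer differ by at most $2\varepsilon^2$, and both lie in $[-\frac12,\frac12]$. Bounding relative entropy by $\chi^2$-divergence, the answer contributes at most $6\varepsilon^4$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$. Therefore
$$\sum_{i=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le6\varepsilon^4B .$$
By Pinsker's inequality and (6), the average total variation distance between $\mathbb P_i$ and $\mathbb P_0$ is at most $\sqrt{3\varepsilon^4B/m}\le0.1$. Any guess of $(-1)^I$ is thus wrong with probability at least $0.4$. After conditioning on a good block, it is wrong with probability at least $0.39$.

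The other blocks are independent of this one. So the bound applies to the actual learner, stopped when it exceeds $B$ calls for the block. This limit is exceeded in at most $NT/B\le J/10$ blocks. If the label that the learner favours is wrong, its loss is at least $\log2$. Its expected loss in the label rounds is therefore at least $0.29J\log2>0.2J$.

**The remaining rounds.** Fix the codebook, the other blocks, the learner's randomness and the pre-generated answers to calls. The learner's predictions then define a distribution $\hat P$ on the evidence outcomes of the block. Let $P_b$ be the model's distribution on them.

Under the basic law, $\mathbb E[\hat P/P_b]\le1$. Under the conditioned law this expectation is at most $1/0.99$. By Jensen's inequality, the expected regret on the evidence rounds is at least $\log0.99>-0.011$. In round one it is nonnegative.

In total, the expected regret is at least $(0.2-0.021-0.011)J>0.16J$. Some fixed codebooks and data, with all blocks good, attain this value. ∎

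## 6 Conclusion

Koolen and Van Erven showed that restarting a hidden Markov expert need not slow it down. We have shown that restarts also make it unnecessary to run the expert exactly. A number of particles that does not depend on time attains their loss bound in expectation, on every sequence and for any state space with a bounded restart factor. This number is governed by the expert's own regret after a restart, and in the worst case no simulation method can do substantially better.

### 6.1 Discussion and Future Work

**Sublinear Regret.** For fixed $N$ the regret bounds are linear in $T$, as is the fixed-share bound for fixed $\alpha$. Taking $\alpha=T^{-a}$ with $0<a\le1$ gives regret $O(T^{1-a}+|\mathbb C|\log T)$ with $MT^a$ calls per round. By Theorem 4 this trade-off is optimal. For experts that can only be simulated, logarithmic regret therefore requires a slowdown of nearly $T$.

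**Limitations.** The restart factor is typically exponential in the dimension of the state. Our guarantees concern predictions of outcomes, and do not imply that the particles approximate the posterior of the hidden state. A factor $\log^3N$ separates Corollary 1 from Theorem 5. Both statements use the restart factor on the actual data; requiring the growth bound on all data might permit a better rate.

**Known Transitions.** The lower bounds use transitions that vary with time and are accessible only by sampling. For a fixed $n\times n$ matrix that may be preprocessed, we do not know whether time $O(n/\alpha)$ per round can be improved.
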